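# On Forward Sufficient Dimension Reduction in Polynomial Time for Sub-Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate proved by Quach and Li for the outer product of canonical gradients is at best $(\log n/n)^{1/(p+4)}$. It is informative only when the sample size $n$ is exponential in the number $p$ of predictors. We construct a randomized forward regression estimator that runs in time polynomial in $n$ and $p$ and has expected error at most $C(\sqrt{p/n}+n^{-s/d}+p^J/n)$, where $C$ and $J$ are free of $n$ and $p$ but are not explicit. The structural dimension $d$ and the response dimension are fixed, the response has bounded conditional second moment, and the regression function is nondegenerate with Hölder smoothness $s>1$. The distribution of the predictor is unknown. We assume only that it is sub-Gaussian and that its projections of dimension at most $2d$ have bounded densities. No linearity, independence, log-concavity or isoperimetric condition is used. For $d\le 2s$ and $n\ge p^{2J-1}$ the error is of order $\sqrt{p/n}$, which cannot be improved for categorical responses. The main step is a polynomial-time approximation scheme for optimizing fixed-order moments of any sub-Gaussian vector over the sphere.

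## 1. Introduction

Forward regression methods for sufficient dimension reduction, such as those of Xia et al. (2002), ask little of the distribution of the predictor. In exchange they smooth in the full predictor space, and their guarantees need a sample that is exponentially large in the number of predictors. This paper shows that polynomially many observations and operations suffice for sub-Gaussian predictors whose low-dimensional projections have bounded densities.

Consider $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^m$, where
$$
E(Y\mid X)=g(\beta^\top X),\qquad \beta\in\mathbb R^{p\times d},\quad \beta^\top\beta=I_d,\quad d<p. \tag{1.1}
$$
The target is $\operatorname{span}(\beta)$, which, when minimal, is the central mean subspace of Cook and Li (2002). For a categorical or ordinal response coded by indicators, it is also the central subspace. Quach and Li (2021) estimate it by the Outer Product of Canonical Gradients (OPCG). Their main result, Theorem 5.2, states that for fixed $p$, compactly supported $X$ and a twice continuously differentiable joint density, under further regularity conditions,
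$$
\|\hat\beta_{\rm opcg}\hat\beta_{\rm opcg}^\top-\beta\beta^\top\|=O_{a.s.}\Big(h+h^{-1}\sqrt{\log n/(nh^p)}\Big). \tag{1.2}
$$
For every bandwidth $h$, this rate is at least $(\log n/n)^{1/(p+4)}$.

We replace (1.2) by the bound
$$
E\|\hat\beta\hat\beta^\top-\beta\beta^\top\|_F\le C\Big(\sqrt{p/n}+n^{-s/d}+p^J/n\Big) \tag{1.3}
$$
for a new estimator that is computable in polynomial time. The bound holds for all $n$ and $p$. Besides the two conditions on $X$ above, it requires a bounded conditional second moment of $Y$ and a nondegenerate $g$ of smoothness $s>1$. The constants $C$ and $J$, and the exponent of the running time, depend on $d$, $m$, $s$ and the bounds in these conditions.

For fixed $p$, rates better than (1.2) are known. Hristache et al. (2001) and Xia (2007) obtain root-$n$ consistency for $d\le3$. Dalalyan et al. (2008) obtain $n^{-1/2}+n^{-2/d}$ up to logarithms when $s=2$, and Ma and Zhu (2013) study efficiency. Our contribution concerns the dependence on $p$.

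The polynomial-time guarantees known to us for general $g$ and growing $p$ rely on the joint distribution of $X$. It is taken to be known (Yuan et al., 2023), normal (Damian et al., 2025; Diakonikolas et al., 2025), spherical (Latourelle-Vigeant and Misiakiewicz, 2026), or log-concave (Diakonikolas, Kane and Ma, 2026). The last of these is the closest in setting, and neither its class of distributions nor ours contains the other. Our conditions concern only projections of dimension at most $2d$. They allow normal mixtures with any number of components and unequal covariance matrices.

The closest technical precursor is Diakonikolas, Hopkins, Pensia and Tiegel (2024). They proved that the sum-of-squares relaxation of each moment of a sub-Gaussian vector is bounded by a constant. To fit (1.1) we need the optimum to arbitrary additive accuracy, and a vector that attains it. Theorem 4.1 provides both, and to our knowledge it is new.

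Several ingredients come from earlier work. We use the convex-order comparison of van Handel (2025) and a coupling with a normal vector due to Hua, Song and Tudose (2026). Rounding a relaxation with a normal vector follows Barak et al. (2014). The entropy argument adapts matrix multiplicative weights (Arora and Kale, 2007) and is related to Brandão et al. (2011) and Brandão and Harrow (2015). The final refinement follows the structure-adaptive idea of Hristache et al. (2001), and we analyze it by the small-ball method of Koltchinskii and Mendelson (2015).

Section 2 defines the estimator, and Section 3 gives the assumptions with examples. Section 4 contains the optimization and identification results, and Section 5 the convergence rates. Section 6 discusses implementation, and Section 7 concludes. All proofs are in the Supplementary Material that follows.

## 2. The Model and the Estimator

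### 2.1. The generalized nonlinear model

Quach and Li assume that $Y$ has conditional density
$$
\exp[\theta(x)^\top y-b\{\theta(x)\}],\qquad \theta(x)=\vartheta(\beta^\top x), \tag{2.1}
$$
with $\ddot b$ positive definite. This is (1.1) with $g=\dot b\circ\vartheta$. Write $\nabla g$ for the $d\times m$ matrix of partial derivatives, so that $\nabla g=\nabla\vartheta\,\ddot b(\vartheta)$. Then $E(\nabla g\nabla g^\top)$ is nonsingular exactly when $\Lambda=E\{\nabla\theta(X)\nabla\theta(X)^\top\}$ has rank $d$. In that case $\operatorname{span}(\Lambda)=\operatorname{span}(\beta)$, so our target is that of OPCG. We shall use only (1.1).

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *frame* is a matrix with orthonormal columns, and $G$ denotes a standard normal vector.

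Fix $s>1$ and put $\ell=\lceil s\rceil-1$. The class $\mathcal H(L)$ consists of the functions $\mathbb R^d\to\mathbb R^m$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

### 2.2. Minimizing a polynomial over the sphere

Fix $J\ge2$. A *pseudo-expectation* is a linear functional $\tilde E$ on polynomials of degree at most $2J$ in $v\in\mathbb R^N$ such that
$$
\tilde E1=1,\qquad \tilde Eq^2\ge0\ \ (\deg q\le J),\qquad \tilde E\{(|v|^2-1)q\}=0\ \ (\deg q\le 2J-2).
$$
Evaluation at a unit vector is an example. Pseudo-expectations satisfy the Cauchy–Schwarz inequality for polynomials of degree at most $J$, and they form a compact convex set $\mathcal E$. Put $\widetilde{\rm var}(q)=\tilde E(q-\tilde Eq)^2$.

Let $\mathcal Q$ be the compact convex set of covariances of centered normal symmetric $(N+1)\times(N+1)$ matrices $W$ with $EW^2\preceq I$. Let $z=(1,v^\top)^\top/\sqrt2$, and for symmetric $S$ let $P_S=e^S/\operatorname{tr}e^S$. Given a polynomial $\hat f$ of degree at most $J$ and a penalty $\kappa>0$, define
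$$
\Phi_S(\tilde E,Q)=\tilde E\hat f+\kappa\,\tilde E\,E_Q\{z^\top Wz-\operatorname{tr}(P_SW)\}^2 .
$$
This function is affine in each argument. By the minimax theorem, for every $\varepsilon>0$ there is a pair $(\tilde E,Q)$ with
$$
\max_{Q'\in\mathcal Q}\Phi_S(\tilde E,Q')\le\min_{\tilde E'\in\mathcal E}\Phi_S(\tilde E',Q)+\varepsilon. \tag{2.2}
$$

**Algorithm 1: Minimization over the sphere.** The inputs are $\hat f$, $\kappa$, and $\varepsilon,\zeta\in(0,1/2)$. Put $\gamma=\sqrt{\varepsilon/\kappa}$ and $T=\lfloor40\gamma^{-2}\log(N+1)\rfloor+1$.

1. Set $S=0$ and carry out $T$ rounds of steps 2–4.
2. Compute a pair $(\tilde E,Q)$ satisfying (2.2).
3. Draw a normal vector $w$ with $Ew=\tilde Ev$ and $Eww^\top=\tilde Evv^\top$. Record $w/|w|$.
4. Draw $W$ with covariance $Q$, and replace $S$ by $S+\gamma W/20$.
5. Make $\lceil2\cdot10^T\log(1/\zeta)\rceil$ independent runs of steps 1–4. Return the recorded vector with the smallest value of $\hat f$.

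### 2.3. The initial estimator and its refinement

Fix $\varepsilon\in(0,1/2)$. Choose a finite set $\mathcal G\subset\mathcal H(L)$ such that every $g\in\mathcal H(L)$ satisfies $|g(u)-g'(u)|\le\varepsilon e^{|u|}$ for some $g'\in\mathcal G$ and all $u$. For each $g'\in\mathcal G$, choose a polynomial $q_{g'}$ with $|g'(u)-q_{g'}(u)|\le\varepsilon e^{|u|}$ for all $u$. These choices exist (Section S5) and do not depend on $n$ or $p$. Let $J$ be the larger of 2 and twice the largest degree.

For $v\in\mathbb R^{pd}$, let $V=V(v)$ be the $p\times d$ matrix with $\operatorname{vec}V=\sqrt d\,v$. The least squares criterion on the first $n_1=\lfloor n/2\rfloor$ observations is
$$
\hat f_{g'}(v)=\frac1{n_1}\sum_{i\le n_1}\big\{|q_{g'}(V^\top X_i)|^2-2Y_i^\top q_{g'}(V^\top X_i)\big\}. \tag{2.3}
$$
Minimizing it will give a frame $A_0$ and a function $g_0$.

The refinement takes place in the convex set
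$$
\mathcal B=\{A_0+\Delta:\ A_0^\top\Delta=0,\ \|\Delta\|_F\le r\}.
$$
Given $A\in\mathcal B$ and $k$ new observations, put $U_i=A^\top X_i$ and partition $\mathbb R^d$ into cubes of side $h=C_0k^{-1/d}$. Minimize
$$
\sum_{i\le k}\big|Y_i-\pi(U_i)-\nabla g_0(U_i)^\top D^\top X_i\big|^2 \tag{2.4}
$$
over $p\times d$ matrices $D$ with $A_0^\top D=0$ and over functions $\pi$ that are polynomials of degree at most $\ell$ on each cube. This is a linear least squares problem. Let $\hat D$ be the minimizing $D$ of least norm. The *update* $A^+$ is the Frobenius projection of $A+\hat D$ onto $\mathcal B$.

**Algorithm 2: The estimator.** Assume $n\ge16$; otherwise return any frame.

1. Apply Algorithm 1, with $\zeta=1/n$, to each $\hat f_{g'}$. Keep the pair $(g',\hat v)$ with the smallest value. Factor $V(\hat v)=A_0R_0$ with $A_0$ a $p\times d$ frame, and put $g_0(u)=g'(R_0^\top u)$.
2. Put $t_n=\lceil\frac12\log_2n\rceil$. From the unused observations take disjoint blocks of sizes $k_t=\lfloor2^{t-t_n-2}n\rfloor$, for $t=1,\dots,t_n$.
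3. For $t=1,\dots,t_n$, let $A_t$ be the update of $A_{t-1}$ computed from block $t$.
4. Return a frame $\hat\beta$ with the same span as $A_{t_n}$.

Since $\|R_0\|_F=\sqrt d$, we have $g_0\in\mathcal H(L')$ for a constant $L'$ that does not depend on $\varepsilon$.

## 3. Categorical Responses and Sub-Gaussian Predictors

We make three assumptions, with constants $L\ge2$ and $\lambda>0$.

**Assumption 1.** For every unit vector $a$, $E\exp\{(a^\top X)^2/L^2\}\le2$.

**Assumption 2.** For every frame $O$ with at most $2d$ columns, $O^\top X$ has a density bounded by $L$.

**Assumption 3.** Model (1.1) holds with $g\in\mathcal H(L)$ and $E(|Y|^2\mid X)\le L^2$. Moreover,
$$
E\{\nabla g(\beta^\top X)\nabla g(\beta^\top X)^\top\}\succeq\lambda I_d .
$$

A response with $m+1$ categories is coded by $m$ class indicators, and an ordinal response by the $m$ indicators of exceeding each level. In both cases $|Y|^2\le m$. The estimator works with the conditional mean, so the link function need not be specified.

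Assumptions 1 and 2 require neither smoothness nor a lower bound for any density. They hold, with $L$ free of $p$, for every mixture
$$
X=\mu+\Sigma^{1/2}G,
$$
where the random pair $(\mu,\Sigma)$ is independent of $G$, the vector $\mu$ is sub-Gaussian with a fixed constant, and the eigenvalues of $\Sigma$ lie between two positive constants. Assumption 1 follows from the triangle inequality for sub-Gaussian norms, and Assumption 2 by conditioning on $(\mu,\Sigma)$. Both assumptions are preserved, with a larger $L$, under a change of measure with bounded density ratio.

Such distributions can have poor isoperimetry. In an equal mixture of two centered normal laws whose covariance traces differ by order $p$, the variance of $|X|^2$ is of order $p^2$. The Poincaré constant is then at least of order $p$.

## 4. Global Optimization and Identification

Let $\mathcal U$ be the class of random vectors $Z\in\mathbb R^N$ with $Ee^{t^\top Z}\le e^{|t|^2/2}$ for all $t$. Our starting point compares such vectors with a normal vector. Part (a) is the theorem of van Handel (2025). Part (b) gives a comparison for polynomials that need not be convex.

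**Proposition 4.1.** *There is a universal constant $K$ such that the following hold for all $N$ and all $Z\in\mathcal U$.*

*(a) For every convex $\varphi:\mathbb R^N\to\mathbb R$, $E\varphi(Z)\le E\varphi(KG/2)$.*

*(b) For every polynomial $F$,*
$$
E|F(Z)|\le E|F(KG)|+\frac{K^2}2\sup_{Z'\in\mathcal U}E\|\nabla^2F(KZ')\|_* .
$$

We call $f$ a *sub-Gaussian moment polynomial of order $J$ and size $B$* if it is a finite sum
$$
f(v)=\sum_kE\{r_k(v^\top Z_k)^{j_k}\},\qquad j_k\le J,\qquad \sum_k\|r_k\|_\infty\le B,
$$
where $E\exp\{(a^\top Z_k)^2\}\le2$ for all unit vectors $a$. The random weight $r_k$ may depend on $Z_k$ in any way. The next proposition says when step 3 of Algorithm 1 nearly preserves the value of such a polynomial.

**Proposition 4.2.** *There is $C_1=C_1(J,B)$ such that the following hold for every such $f$ and every $\tilde E\in\mathcal E$.*

*(a) $|\tilde Ef|\le C_1$.*

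*(b) Suppose that $\widetilde{\rm var}(a^\top v)\le\delta^2$ and $\widetilde{\rm var}(v^\top Mv)\le\delta^2$ for all unit $a$ and all symmetric $M$ with $\|M\|\le1$. Let $w$ be normal with the same first two moments as $\tilde E$. Then $|Ef(w/|w|)-\tilde Ef|\le C_1\delta$.*

Part (a) also follows from Diakonikolas et al. (2024). Algorithm 1 is designed to reach a pseudo-expectation to which part (b) applies. For $q(v)=\sum_j\langle T_j,v^{\otimes j}\rangle$ with symmetric tensors $T_j$, write $\|q\|_{\rm c}=\sum_j\|T_j\|_F$.

**Theorem 4.1.** *Let $f$ be a sub-Gaussian moment polynomial of order $J$ and size $B$. Let $\hat f$ have degree at most $J$, with $\|\hat f-f\|_{\rm c}\le\varepsilon$, and take $\kappa=4C_1^2(2C_1+4)/\varepsilon^2$. With probability at least $1-\zeta$, Algorithm 1 returns a unit vector $\hat v$ with*
$$
f(\hat v)\le\min_{|v|=1}f(v)+12\varepsilon .
$$
*Its running time is at most $(N+1)^C\log(1/\zeta)$, where $C$ depends only on $J$, $B$ and $\varepsilon$.*

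The algorithm sees only the coefficients of $\hat f$. Some restriction on the $Z_k$ is needed. Under the randomized exponential time hypothesis, $\max_{|v|=1}E(v^\top Z)^4$ admits no polynomial-time constant-factor approximation for general finitely supported $Z$ (Barak et al., 2012).

The last result of this section is a form of Fisher consistency that is uniform in $p$.

**Proposition 4.3.** *For every $\rho>0$ there is $\varepsilon'>0$, depending only on $\rho,d,m,s,L$, with the following property. Under Assumptions 1–3, if $A_0$ is a $p\times d$ frame, $g_0\in\mathcal H(L')$ and $\|g_0(A_0^\top X)-g(\beta^\top X)\|_2\le\varepsilon'$, then*
$$
E\|A_0\nabla g_0(A_0^\top X)-\beta\nabla g(\beta^\top X)\|_F^2\le\rho^2. \tag{4.1}
$$

## 5. Consistency and Convergence Rate

We first show that the initial fit is nearly the best possible. This needs neither densities nor the model (1.1).

**Theorem 5.1.** *Suppose that Assumption 1 holds and $E(|Y|^2\mid X)\le L^2$, and write $\mu(X)=E(Y\mid X)$. For every $\varepsilon\in(0,1/2)$ there are $\kappa$ and $C_\varepsilon$, free of $n$ and $p$, such that step 1 of Algorithm 2 satisfies*
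$$
\|g_0(A_0^\top X)-\mu(X)\|_2\le\inf_{\bar g,\,A}\|\bar g(A^\top X)-\mu(X)\|_2+C\sqrt\varepsilon
$$
*with probability at least $1-C_\varepsilon p^J/n$. The infimum is over $\bar g\in\mathcal H(L)$ and $p\times d$ frames $A$. The constant $C$ depends only on $d$ and $L$.*

One fixed value of $\varepsilon$ is enough for the refinement to take over. Hence the exponent $J$ in our main theorem does not grow with the required accuracy.

**Theorem 5.2.** *There are tuning constants $\varepsilon,\kappa,r,C_0$ and constants $C,J$, all depending only on $(d,m,s,L,\lambda)$, such that the following holds for all $n$ and all $p>d$. Algorithm 2 runs in time at most $(np)^C$, and under Assumptions 1–3,*
$$
E\|\hat\beta\hat\beta^\top-\beta\beta^\top\|_F\le C\Big(\sqrt{\frac pn}+n^{-s/d}+\frac{p^J}n\Big).
$$
*In particular, the error is at most $3C\sqrt{p/n}$ when $d\le2s$ and $n\ge p^{2J-1}$.*

A standard argument shows that the last rate is optimal, even without limits on computation.

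**Proposition 5.1.** *Let $X\sim N(0,I_p)$ and let $Y$ be categorical. Fix a function $g$ that satisfies Assumption 3 and gives class probabilities bounded away from zero. There is $c>0$, free of $n$ and $p$, such that every estimator satisfies*
$$
\sup_\beta E\|\hat\beta\hat\beta^\top-\beta\beta^\top\|_F\ge c\min(1,\sqrt{p/n}).
$$

For a direct comparison with (1.2), split the sample into $\lceil24\log n\rceil$ blocks of equal size and compute $\hat\beta\hat\beta^\top$ on each. Around each of these matrices, take the smallest closed ball that contains more than half of them. Let $\tilde\beta\tilde\beta^\top$ be a center for which this radius is least.

**Corollary 5.1.** *Let $p$ be fixed and let (2.1) hold with $\Lambda$ of rank $d$. Suppose that $X$ has a bounded density with compact support. Suppose also that $\vartheta$ is twice continuously differentiable on a neighborhood of the support of $\beta^\top X$, with values in the interior of the natural parameter space. Then Assumptions 1–3 hold with $s=2$ and some $L,\lambda$. With the corresponding tuning,*
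$$
\|\tilde\beta\tilde\beta^\top-\beta\beta^\top\|_F=O_{a.s.}\big\{(\log n/n)^{\min(1/2,\,2/d)}\big\}.
$$

Quach and Li's assumption on the joint density makes $\theta$ twice continuously differentiable wherever the density of $X$ is positive. The corollary asks for this smoothness across the boundary of the support, and it asks for no smoothness of the density of $X$.

## 6. Implementation

### 6.1. Computation

We count real arithmetic operations. We allow normal sampling and spectral decomposition at polynomial cost, and evaluation of elementary functions and of the finitely many fixed functions $\nabla g'$, $g'\in\mathcal G$, at unit cost.

Both $\mathcal E$ and $\mathcal Q$ are polynomially bounded sets defined by semidefinite constraints of polynomial size. The set $\mathcal Q$ contains a ball of inverse polynomial radius around a small multiple of the identity. For $\mathcal E$, work modulo $|v|^2-1$, using the monomials of degree at most one in $v_1$. The uniform distribution on the sphere then has a positive definite rational moment matrix of polynomial bit length. It is therefore the center of a ball in $\mathcal E$ of radius $2^{-\operatorname{poly}(N)}$.

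The ellipsoid method (Grötschel et al., 1988) thus solves the two convex problems $\min_{\tilde E}\max_Q\Phi_S$ and $\max_Q\min_{\tilde E}\Phi_S$ to accuracy $\varepsilon/2$ in polynomial time. The two solutions satisfy (2.2).

### 6.2. Tuning

The tuning uses $d$, $s$ and the bounds $L$ and $\lambda$. The proof chooses $C_0$ first, then $r$, then $\varepsilon$, and finally $\kappa$.

If the bounds are unknown in Corollary 5.1, one may let $L=1/\lambda$ grow so slowly that the constants of Theorem 5.2 eventually satisfy $Cp^J\le\log\log n$. The same proof then gives the stated rate multiplied by $\log\log n$.

## 7. Conclusion

For fixed structural dimension and a smooth nondegenerate regression, sub-Gaussian tails and bounded low-dimensional densities are enough for exhaustive dimension reduction in polynomial time. When $d\le2s$, the optimal rate $\sqrt{p/n}$ is reached at a polynomial sample size.

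The result is theoretical. Its constants come partly from compactness and may be very large, and we report no numerical study. We do not claim that $J$ is optimal, or that $n^{-s/d}$ is optimal when $d>2s$. The low-degree lower bounds of Damian et al. (2025) indicate that the sample exponent must depend on the class of regression functions, even for normal predictors. Finding the best exponent for sub-Gaussian predictors is a natural next problem.

## Supplementary Material

### S1. Proof of Proposition 4.1

**(a)** For completeness we give the tensorization argument, which van Handel (2025) attributes to J. Liu. We use Talagrand's comparison inequality (see Vershynin, 2018, Section 8.6). It states that there is a universal $K_0$ such that, for $Z\in\mathcal U$, a finite set $\mathcal T$ and $u\ge0$,
$$
P\Big\{\max_{t\in\mathcal T}t^\top Z>K_0\Big(E\max_{t\in\mathcal T}t^\top G+u\max_{t\in\mathcal T}|t|\Big)\Big\}\le2e^{-u^2}.
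$$

By monotone convergence it suffices to treat $\varphi(x)=\max_{i\le k}(a_i+c_i^\top x)$. Let $Z_1,\dots,Z_l$ be independent copies of $Z$. Their concatenation belongs to $\mathcal U$ in dimension $lN$, and
$$
\sum_{j\le l}\varphi(Z_j)=\max_{i_1,\dots,i_l}\Big(\sum_ja_{i_j}+\sum_jc_{i_j}^\top Z_j\Big).
$$
Group the sequences $(i_1,\dots,i_l)$ by how often each index occurs. There are at most $(l+1)^k$ groups, and $\sum_ja_{i_j}$ is constant on each. The vectors $(c_{i_1},\dots,c_{i_l})$ have norm $O(\sqrt l)$. With independent standard normal $G_j$, every group satisfies
$$
\sum_ja_{i_j}+K_0E\max_{\rm group}\sum_jc_{i_j}^\top G_j\le lE\varphi(K_0G).
$$
Apply the comparison inequality to each group, take a union bound and integrate over $u$. This gives $lE\varphi(Z)\le lE\varphi(K_0G)+O(\sqrt{l\log l})$. Divide by $l$, let $l\to\infty$ and put $K=2K_0$.

**(b)** First suppose that $Z$ takes finitely many values $z_i$, with probabilities $\pi_i>0$. We construct the coupling of Hua, Song and Tudose (2026), which amounts to fitting a multinomial logit model. Consider
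$$
\Xi(a,c)=E\log\sum_i\exp(a_i+Kc_i^\top G)-\sum_i\pi_i(a_i+c_i^\top z_i).
$$
Since $EZ=EG=0$, adding a common vector to all the pairs $(a_i,c_i)$ leaves $\Xi$ unchanged. We may therefore restrict it to the subspace $\sum_i\pi_i(a_i,c_i)=0$.

On this subspace, $\psi(a,c)=E\max_i(a_i+Kc_i^\top G)$ is continuous and positively homogeneous. It is positive away from the origin, because the maximum is at least the weighted mean, which is zero, with equality almost surely only if all the terms vanish. Part (a), applied to $\max_i(a_i+2c_i^\top x)$, gives $2\sum_i\pi_ic_i^\top z_i\le\psi$. Hence $\Xi\ge\psi/2$, and $\Xi$ has a global minimizer.

At the minimizer put $p_i(y)=\exp(a_i+c_i^\top y)/\sum_j\exp(a_j+c_j^\top y)$. The first-order conditions are
$$
Ep_i(KG)=\pi_i,\qquad E\{KG\,p_i(KG)\}=\pi_iz_i .
$$
Let $\nu_i$ have density $p_i/\pi_i$ with respect to $N(0,K^2I)$. Then $\nu_i$ has mean $z_i$, and $\sum_i\pi_i\nu_i=N(0,K^2I)$.

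Each $p_i$ is log-concave. Caffarelli's (2000) contraction theorem states that a probability measure with a log-concave density relative to $N(0,K^2I)$ is the image of $N(0,I)$ under a $K$-Lipschitz map. Let $T_i$ be such a map for $\nu_i$.

Let $\iota$ be the index with $Z=z_\iota$, and let $(B_t)$ be an independent Brownian motion. Let $\mathcal F_t$ be generated by $\iota$ and $(B_u)_{u\le t}$, and put $Z_t=E\{T_\iota(B_1)\mid\mathcal F_t\}$. Then $Z_0=Z$ and $Z_1\sim N(0,K^2I)$. Jensen's inequality shows that $Z_t/K\in\mathcal U$.

By the Clark–Ocone formula, $dZ_t=\Gamma_t\,dB_t$, where $\Gamma_t$ is a conditional expectation of the Jacobian of $T_\iota$. Thus $\|\Gamma_t\|\le K$. All moments are finite, so Itô's formula gives
$$
F(Z)=E\{F(Z_1)\mid\iota\}-\frac12\int_0^1E\big[\operatorname{tr}\{\Gamma_t\Gamma_t^\top\nabla^2F(Z_t)\}\mid\iota\big]\,dt .
$$
Taking absolute values and expectations proves (b) in the finite case.

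For general $Z$, take conditional expectations with respect to finite $\sigma$-fields increasing to $\sigma(Z)$. These belong to $\mathcal U$ and converge to $Z$ almost surely. Fatou's lemma completes the proof. ∎

### S2. Proof of Proposition 4.2

Constants in this proof depend only on $J$ and $B$.

Suppose that $E\exp\{(a^\top Z)^2\}\le2$ for all unit $a$. Then $E(a^\top Z)^{2k}\le k!$. If $\xi$ is an independent random sign, the inequality $(2k)!\ge2^k(k!)^2$ shows that $\xi Z\in\mathcal U$. Also $|F(\xi Z)|=|F(Z)|$ for every homogeneous polynomial $F$. Bounds on $E|F(Z)|$ over $\mathcal U$ therefore apply to the vectors $Z_k$.

Let $w\sim N(\mu,\Sigma)$ have the same first two moments as $\tilde E$, so that $|\mu|^2+\operatorname{tr}\Sigma=1$. For $0\le j\le J$ put
$$
F_j(x)=\tilde E(v^\top x)^j-E(w^\top x)^j,\qquad H_j(x)=\tilde E(v^\top x)^{2j}+E(w^\top x)^{2j}.
$$
The function $H_j$ is convex, because its second directional derivatives are sums of pseudo-expectations and expectations of squares. Moreover $EH_j(G)=(2j-1)!!\,(1+E|w|^{2j})\le C$. Proposition 4.1(a) gives
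$$
\sup_{Z\in\mathcal U}EH_j(Z)\le C. \tag{S.1}
$$
Since $|\tilde E(v^\top x)^j|\le H_j(x)^{1/2}$, part (a) follows.

For (b), the hypothesis gives $\|\Sigma\|\le\delta^2$. Hence, for symmetric $M$ with $\|M\|\le1$,
$$
\operatorname{var}(w^\top Mw)=4\mu^\top M\Sigma M\mu+2\operatorname{tr}(M\Sigma M\Sigma)\le4\delta^2. \tag{S.2}
$$
For $j\ge2$,
$$
\operatorname{tr}\{M\nabla^2F_j(x)\}=j(j-1)\big[\tilde E\{v^\top Mv\,(v^\top x)^{j-2}\}-E\{w^\top Mw\,(w^\top x)^{j-2}\}\big].
$$
The two quadratic forms have the same mean, which lies in $[-1,1]$. Replace each by this mean, and bound the error by Cauchy–Schwarz. Treat $a^\top v$ and $a^\top w$ in $a^\top\nabla F_j$ in the same way. Taking suprema over $M$ and $a$ gives the pointwise bounds
$$
\|\nabla^2F_j\|_*\le j(j-1)\big(|F_{j-2}|+3\delta H_{j-2}^{1/2}\big),\qquad
|\nabla F_j|\le j\big(|F_{j-1}|+2\delta H_{j-1}^{1/2}\big). \tag{S.3}
$$

We first evaluate $F_j$ at a normal vector. The Gaussian Poincaré inequality gives $\operatorname{var}F_j(G)\le E|\nabla F_j(G)|^2$. Euler's identity and integration by parts give $jEF_j(G)=E\operatorname{tr}\nabla^2F_j(G)$. So (S.3) implies
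$$
\|F_j(G)\|_2\le C\big(\|F_{j-1}(G)\|_2+\|F_{j-2}(G)\|_2+\delta\big).
$$
As $F_0=F_1=0$, induction gives $\|F_j(G)\|_2\le C\delta$.

Next put $e_j=\sup_{Z\in\mathcal U}E|F_j(Z)|$. Proposition 4.1(b), homogeneity, (S.1) and (S.3) give
$$
e_j\le K^j\|F_j(G)\|_2+\tfrac12K^jj(j-1)(e_{j-2}+C\delta).
$$
Thus $e_j\le C\delta$ for all $j\le J$. Consequently
$$
|\tilde Ef-Ef(w)|=\Big|\sum_kE\{r_kF_{j_k}(Z_k)\}\Big|\le C\delta .
$$

Finally, $w\ne0$ almost surely, and each homogeneous part of $f$ is bounded by $C$ on the sphere. Therefore
$$
|f(w)-f(w/|w|)|\le C\,\big||w|^2-1\big|\,(1+|w|)^J .
$$
By Cauchy–Schwarz and (S.2) with $M=I$, the right side has expectation at most $C\delta$. ∎

### S3. Proof of Theorem 4.1

For a tensor $T_j$ of order $j\le J$, the polynomial $\|T_j\|_F^2|v|^{2j}-\langle T_j,v^{\otimes j}\rangle^2$ is a sum of squares, by Lagrange's identity. Hence $|\tilde E\langle T_j,v^{\otimes j}\rangle|\le\|T_j\|_F$, and
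$$
|\tilde E\hat f-\tilde Ef|\le\varepsilon\quad\text{for all }\tilde E\in\mathcal E. \tag{S.4}
$$

Let $v_*$ minimize $f$ on the sphere, and let $z_*=(1,v_*^\top)^\top/\sqrt2$. Call a round *good* if the matrix $S$ and the covariance $Q$ of that round satisfy
$$
E_Q\{z_*^\top Wz_*-\operatorname{tr}(P_SW)\}^2\le\gamma^2 .
$$
This property is determined before the random draws of the round.

*A good round produces a near minimizer.* In (2.2), take $\tilde E'$ to be evaluation at $v_*$. Using $\kappa\gamma^2=\varepsilon$ and (S.4), we obtain
$$
\tilde Ef+\kappa\max_{Q'\in\mathcal Q}\tilde E\,E_{Q'}\{z^\top Wz-\operatorname{tr}(P_SW)\}^2\le f(v_*)+4\varepsilon .
$$
The maximum is nonnegative, so $\tilde Ef\le f(v_*)+4\varepsilon$. By Proposition 4.2(a), the maximum is at most $(2C_1+4)/\kappa$.

The set $\mathcal Q$ contains the covariance of $\xi W_0$ whenever $\xi\sim N(0,1)$ and $W_0$ is symmetric with $\|W_0\|\le1$. The choices
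$$
W_0=\begin{pmatrix}0&a^\top\\a&0\end{pmatrix},\qquad W_0=\begin{pmatrix}0&0\\0&M\end{pmatrix}
$$
give $z^\top W_0z=a^\top v$ and $z^\top W_0z=v^\top Mv/2$. Also $\widetilde{\rm var}(q)\le\tilde E(q-c)^2$ for every constant $c$. So Proposition 4.2(b) applies with $\delta=2\sqrt{(2C_1+4)/\kappa}=\varepsilon/C_1$.

It follows that the nonnegative variable $f(w/|w|)-f(v_*)$ has mean at most $5\varepsilon$. It is therefore at most $10\varepsilon$ with probability at least $1/2$.

*A run contains a good round with probability at least $10^{-T}$.* Consider the potential
$$
\Psi(S)=\log\operatorname{tr}e^S-z_*^\top Sz_* .
$$
It is nonnegative because $|z_*|=1$, and $\Psi(0)=\log(N+1)$. With $\eta=\gamma/20$,
$$
\Psi(S+\eta W)-\Psi(S)=R-\eta\{z_*^\top Wz_*-\operatorname{tr}(P_SW)\},
$$
where $R=\log\operatorname{tr}e^{S+\eta W}-\log\operatorname{tr}e^S-\eta\operatorname{tr}(P_SW)$. The function $\log\operatorname{tr}e^S$ is convex with gradient $P_S$, so $R\ge0$.

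For a centered normal symmetric matrix $W$, Lemmas 3.4 and 4.3 of Tropp (2012) give
$$
E\operatorname{tr}e^{S+\eta W}\le\operatorname{tr}\exp(S+\eta^2EW^2/2)\le e^{\eta^2/2}\operatorname{tr}e^S .
$$
By Jensen's inequality, $ER\le\eta^2/2$. Hence $R\le10\eta^2$ with probability at least $0.95$.

In a round that is not good, $z_*^\top Wz_*-\operatorname{tr}(P_SW)$ is centered normal with variance above $\gamma^2$. It exceeds $\gamma$ with probability above $0.15$. So, given the past, such a round lowers $\Psi$ by at least $\eta\gamma-10\eta^2=\gamma^2/40$ with probability at least $0.1$.

By induction on $t$, with probability at least $10^{-t}$ either one of the first $t$ rounds is good or all $t$ rounds lower $\Psi$ by this amount. For $t=T$ the second alternative would make $\Psi$ negative. This proves the claim.

Each run therefore records a vector within $10\varepsilon$ of the minimum with probability at least $10^{-T}/2$. All runs fail with probability at most $\zeta$. Selecting by $\hat f$ costs a further $2\varepsilon$, by (S.4). Finally, $10^T$ is polynomial in $N$, and each round takes polynomial time by Section 6.1. ∎

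### S4. Proof of Proposition 4.3

Let $O$ be a frame whose span is that of the columns of $A_0$ and $\beta$ together. It has at most $2d$ columns. Put $\xi=O^\top X$ and $F(y)=g_0(A_0^\top Oy)-g(\beta^\top Oy)$. The hypothesis bounds $E|F(\xi)|^2$, and the left side of (4.1) equals $E\|\nabla F(\xi)\|_F^2$.

If the proposition fails, there is a sequence $(F_l,\xi_l)$ of this form, with $\xi_l$ of a common dimension, such that
$$
E|F_l(\xi_l)|^2\to0,\qquad E\|\nabla F_l(\xi_l)\|_F^2>\rho^2 .
$$
The functions $F_l$ and $\nabla F_l$ are uniformly bounded and equicontinuous, because $s>1$. The $\xi_l$ are tight by Assumption 1. Along a subsequence, $F_l\to F$ and $\nabla F_l\to\nabla F$ uniformly on compact sets, and $\xi_l$ converges in distribution to some $\xi$. By Assumption 2, $\xi$ has a density bounded by $L$.

In the limit, $F(\xi)=0$ almost surely and $E\|\nabla F(\xi)\|_F^2\ge\rho^2$. But the gradient of a $C^1$ function vanishes Lebesgue almost everywhere on its zero set. This is a contradiction. ∎

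### S5. Proof of Theorem 5.1

The set $\mathcal G$ exists by the Arzelà–Ascoli theorem. The polynomials $q_{g'}$ exist because the functions $q(u)e^{-|u|}$, with $q$ polynomial, are dense in $C_0(\mathbb R^d)$. Indeed, suppose that a finite signed measure $\nu$ annihilates them. The Fourier transform of $e^{-|u|}\nu$ is then real analytic, with all derivatives zero at the origin, so $\nu=0$.

For unit $v$, convexity and Assumption 1 give $E\exp\{|V^\top X|^2/(dL^2)\}\le2$. Thus a pointwise error of $\varepsilon e^{|u|}$, evaluated at $u=V^\top X$, has $L^2$ norm at most $C\varepsilon$, with $C=C(d,L)$.

Let $f_{g'}=E\hat f_{g'}$. Then
$$
f_{g'}(v)=E\{|q_{g'}(V^\top X)|^2-2\mu(X)^\top q_{g'}(V^\top X)\}
=\|q_{g'}(V^\top X)-\mu(X)\|_2^2-\|\mu(X)\|_2^2 .
$$
Every polynomial on $\mathbb R^d$ is a linear combination of powers $(e^\top u)^j$ with $|e|=1$. Also $e^\top V^\top X=\sqrt d\,v^\top(e\otimes X)$. The vector $(e\otimes X)/L$ satisfies the tail condition of Section 4, and $|\mu(X)|\le L$. Hence each $f_{g'}$ is a sub-Gaussian moment polynomial of order $J$, with a size $B$ free of $p$. Choose $\kappa$ as in Theorem 4.1.

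The coefficient tensors of the $\hat f_{g'}$ have at most $C_\varepsilon p^J$ entries in all. Each entry is an average of $n_1$ independent variables with second moment at most $C_\varepsilon$. By Chebyshev's inequality, $\max_{g'}\|\hat f_{g'}-f_{g'}\|_{\rm c}\le\varepsilon$ except with probability $C_\varepsilon p^J/n$. On this event, all calls to Algorithm 1 succeed except with probability $|\mathcal G|/n$. The selected pair is then within $14\varepsilon$ of $\min_{g'}\min_{|v|=1}f_{g'}(v)$.

Every $p\times d$ frame equals $V(v)$ for a unit $v$. Writing $\mathrm{opt}$ for the infimum in the theorem, we conclude that the selected pair satisfies
$$
\|q_{g'}\{V(\hat v)^\top X\}-\mu(X)\|_2^2\le(\mathrm{opt}+C\varepsilon)^2+14\varepsilon .
$$
Replacing $q_{g'}$ by $g'$ changes the norm by at most $C\varepsilon$. ∎

### S6. Proof of Theorem 5.2

Put $r=2\rho/\sqrt\lambda$ and $\alpha=\min(1,s-1)$, where $\rho\le1$ is a small constant with $r\le1/2$. In Steps 1–3 we condition on a pair $(A_0,g_0)$ satisfying (4.1). The constants $c$ and $C$ in these steps do not depend on $\rho$.

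*Step 1: linearization.* Multiply the matrix in (4.1) by $I-A_0A_0^\top$ and use Assumption 3. This gives $\|(I-A_0A_0^\top)\beta\|_F\le r/2$. Hence $R=A_0^\top\beta$ has squared singular values in $[15/16,1]$. Put
$$
\beta_*=\beta R^{-1},\qquad g_*(u)=g(R^\top u),\qquad \Gamma=\nabla g_0 .
$$
Then $\beta_*\in\mathcal B$, $g_*\in\mathcal H(C)$ and $g_*(\beta_*^\top X)=g(\beta^\top X)$. Multiplying the matrix in (4.1) by $A_0^\top$ gives
$$
E\|\Gamma(A_0^\top X)-\nabla g_*(\beta_*^\top X)\|_F^2\le\rho^2 .
$$

Fix $A\in\mathcal B$, and put $U=A^\top X$ and $D_*=\beta_*-A$. Since $\Gamma$ is $\alpha$-Hölder,
$$
E\|\Gamma(U)-\nabla g_*(\beta_*^\top X)\|_F^2\le C\rho^{2\alpha}. \tag{S.5}
$$
For small $\rho$, this and Assumption 3 imply
$$
E\{\Gamma(U)\Gamma(U)^\top\}\succeq(\lambda/2)I_d. \tag{S.6}
$$

Now write
$$
Y=g_*(U)+\Gamma(U)^\top D_*^\top X+e+\xi,\qquad \xi=Y-E(Y\mid X). \tag{S.7}
$$
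Here $e=H^\top D_*^\top X$, with $H=\int_0^1\nabla g_*(U+tD_*^\top X)\,dt-\Gamma(U)$. The matrix $H$ is bounded. By (S.5) and the Hölder continuity of $\nabla g_*$, we have $E\|H\|^4\le CE\|H\|^2\le C\rho^{2\alpha}$. Cauchy–Schwarz and Assumption 1 give
$$
E|e|^2\le C\rho^\alpha\|D_*\|_F^2. \tag{S.8}
$$

*Step 2: the least squares problem is well conditioned.* On the space $\{D:A_0^\top D=0\}$ define
$$
\mathcal ZD=\big(\Gamma(U_i)^\top D^\top X_i\big)_{i\le k}\in\mathbb R^{km}.
$$
Let $\Pi$ project onto the orthogonal complement of the vectors $(\pi(U_i))_{i\le k}$, with $\pi$ as in (2.4). We claim that, for a suitable $C_0$, with probability at least $1-Cp/k$,
$$
|\Pi\mathcal ZD|^2\ge ck\|D\|_F^2\quad\text{for all such }D. \tag{S.9}
$$
We may assume that $k$ exceeds a large constant, since otherwise the claim is empty.

Let $\varphi$ be the density of $U$. If $a$ is a unit vector with $A_0^\top a=0$, the matrix $(A,a)$ has singular values at least $1/2$. By Assumption 2, $(U,a^\top X)$ has a density bounded by $2^{d+1}L$. Hence, for almost every $u$ with $\varphi(u)>0$,
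$$
P(|a^\top X-t|<\tau\mid U=u)\le2^{d+2}L\tau/\varphi(u). \tag{S.10}
$$
One null set serves for all $(a,t,\tau)$: take a countable dense set of triples first, and then use Fatou's lemma.

Let $b_0$ be a constant bounding $\|\Gamma\|_F^2$, and put $\omega=\lambda/(36b_0)$. Call $u$ *regular* if (S.10) holds, $|u|_\infty\le b_1$ and $\varphi(u)\ge b_2$. The probability that $U$ is not regular is at most $P(|U|_\infty>b_1)+b_2(2b_1)^d$. Choose the constants $b_1,b_2>0$ to make this at most $\omega$.

Let $\nu=1+\binom{d+\ell}{\ell}$. In each cube, arrange the indices with regular $U_i$ into disjoint groups of size $\nu$, leaving fewer than $\nu$ over. At most $\nu(2b_1/h+2)^d$ regular indices are left over in all. For a large constant $C_0$, this is at most $\omega k$.

By (S.6) and Chebyshev's inequality, except with probability $C/k$, at most $2\omega k$ of the $U_i$ are not regular and $\sum_i\Gamma(U_i)\Gamma(U_i)^\top\succeq(\lambda k/3)I_d$. In that case
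$$
\sum_{i\text{ grouped}}\Gamma(U_i)\Gamma(U_i)^\top\succeq(\lambda k/4)I_d. \tag{S.11}
$$
Condition on such values of $U_1,\dots,U_k$. The $X_i$ remain independent.

The space of scalar polynomials of degree at most $\ell$ has dimension $\nu-1$. So each group $I$ has a unit vector $(w_i)_{i\in I}$ with $\sum_{i\in I}w_iq(U_i)=0$ for all these polynomials $q$. Choose $i_I\in I$ with $|w_{i_I}|\ge\nu^{-1/2}$, and put
$$
\chi_I(D)=\sum_{i\in I}w_i\Gamma(U_i)^\top D^\top X_i .
$$
The weight vectors have disjoint supports and annihilate the piecewise polynomials. Bessel's inequality gives $|\Pi\mathcal ZD|^2\ge\sum_I|\chi_I(D)|^2$.

Fix $D$ with $\|D\|_F=1$. The function $\Gamma$ varies by at most $Ch^\alpha$ on a cube, so (S.11) gives $\sum_I\|D\Gamma(U_{i_I})\|_F^2\ge\lambda k/(8\nu)$ for large $k$. There are at most $k/\nu$ terms, each at most $b_0$. Hence at least $c_1k$ of them are at least $\lambda/16$, where $c_1=\lambda/(16\nu b_0)$.

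For each such group, some column of $D\Gamma(U_{i_I})$ has norm at least $\sqrt{\lambda/(16m)}$, and this column is orthogonal to $A_0$. Condition on the other members of the group and apply (S.10) to $X_{i_I}$. For a small constant $\tau>0$, we find that $|\chi_I(D)|_\infty\ge\tau$ with conditional probability at least $1/2$.

To make this uniform in $D$, we use the following standard bound. For at most $k$ independent variables $\chi_I$ and a class $\mathcal C$ of sets with VC dimension $V\ge1$,
$$
E\sup_{F\in\mathcal C}\Big|\sum_I\{1_F(\chi_I)-P(\chi_I\in F)\}\Big|^2\le CVk .
$$
This follows from the Efron–Stein inequality and Theorem 8.3.23 of Vershynin (2018), whose proof by symmetrization does not need identical distributions.

Regard $\chi_I$ as a random linear map, a point in a space of dimension at most $mpd$. The event $|\chi_I(D)|_\infty\ge\tau$ is a union of $2m$ half-spaces there, so $V\le Cp$. By Markov's inequality, except with probability $Cp/k$, every unit $D$ has at least $c_1k/4$ groups with $|\chi_I(D)|\ge\tau$. This proves (S.9).

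*Step 3: contraction.* On the event (S.9), which depends only on the $X_i$, equation (S.7) gives
$$
\hat D-D_*=(\Pi\mathcal Z)^\dagger\,\Pi\big(g_*(U_i)+e_i+\xi_i\big)_{i\le k}.
$$
The pseudo-inverse $(\Pi\mathcal Z)^\dagger$ has rank at most $pd$ and squared norm at most $1/(ck)$. We bound the three contributions to the mean squared error.

- Taylor's theorem on each cube gives $|\Pi(g_*(U_i))_i|^2\le Ckh^{2s}$. This term contributes at most $Ck^{-2s/d}$.
- By (S.8), the $e_i$ contribute at most $C\rho^\alpha\|D_*\|_F^2$.
- Given the $X_i$, the vector $(\xi_i)_i$ is centered with covariance at most $L^2I$. It contributes at most $L^2pd/(ck)$.

Projection onto $\mathcal B$ does not increase the distance to $\beta_*$. When (S.9) fails, we still have $\|A^+-\beta_*\|_F\le2r\le1$. Now fix $\rho$ so small that (S.6) holds and the total coefficient of $\|D_*\|_F^2$ is at most $1/4$. Then, for every $A\in\mathcal B$ and $k\ge1$,
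$$
E\|A^+-\beta_*\|_F^2\le\tfrac14\|A-\beta_*\|_F^2+C(p/k+k^{-2s/d}). \tag{S.12}
$$

*Step 4: iteration.* Take $\varepsilon'$ from Proposition 4.3 for this $\rho$. Choose $\varepsilon$ so that the term $C\sqrt\varepsilon$ in Theorem 5.1 is at most $\varepsilon'$. This fixes $J$ and $\kappa$. The infimum in Theorem 5.1 is zero under Assumption 3, so (4.1) holds except with probability $Cp^J/n$.

Condition on an outcome for which it holds. The blocks are independent, and $k_t\ge2^{t-t_n-3}n$. With $\sigma=\min(1,2s/d)$, iterating (S.12) gives
$$
E\|A_{t_n}-\beta_*\|_F^2\le4^{-t_n}+C\sum_{t\le t_n}4^{t-t_n}2^{t_n-t}(p/n+n^{-\sigma})\le C(p/n+n^{-2s/d}).
$$
Since $\beta=\beta_*R$ and $\|R\|\le1$,
$$
\|\hat\beta\hat\beta^\top-\beta\beta^\top\|_F=\sqrt2\,\|(I-\hat\beta\hat\beta^\top)\beta\|_F\le\sqrt2\,\|A_{t_n}-\beta_*\|_F .
$$
When (4.1) fails, the loss is at most $\sqrt{2d}$. Together these prove the risk bound.

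Forming (2.3) takes $O(np^J)$ operations. Algorithm 1 is called a fixed number of times, and it is followed by $O(\log n)$ linear least squares problems of polynomial size. This proves the bound on the running time. ∎

### S7. Proofs of Proposition 5.1 and Corollary 5.1

*Proposition 5.1.* Let $e_1,\dots,e_p$ be the standard basis. By a volume comparison, the unit ball of $\operatorname{span}(e_{d+1},\dots,e_p)$ contains a $1/4$-separated set of at least $4^{p-d}$ points $u$. For $\delta\le1/2$ put
$$
\beta_u=\big(\sqrt{1-\delta^2|u|^2}\,e_1+\delta u,\ e_2,\dots,e_d\big).
$$
If $a$ and $a'$ are the first columns of two of these frames, then $a^\top a'\ge0$. The squared Frobenius distance between the two projections is therefore
$$
2\{1-(a^\top a')^2\}\ge|a-a'|^2\ge\delta^2/16 .
$$
The class probabilities are Lipschitz and bounded below, so the Kullback–Leibler divergence between the two samples is at most $Cn\delta^2$. Take $\delta^2=c\min\{1,(p-d)/n\}$ with $c$ small. By Fano's inequality, any rule for identifying $u$ has maximal error probability at least
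$$
1-\frac{Cn\delta^2+\log2}{(p-d)\log4}\ge\frac14 .
$$
The maximal risk is thus at least $\delta/32$. The result follows because $p-d\ge p/(d+1)$. ∎

*Corollary 5.1.* A bounded density with compact support satisfies Assumptions 1 and 2 for some $L$. The function $g=\dot b\circ\vartheta$ is $C^2$ near the support of $\beta^\top X$. After multiplication by a smooth cutoff, it belongs to $\mathcal H(L)$ with $s=2$ for large $L$. The conditional covariance $\ddot b\{\theta(X)\}$ is bounded, and Section 2.1 provides $\lambda>0$. So Assumption 3 holds.

Put $\delta_n=(\log n/n)^{\min(1/2,\,2/d)}$. By Theorem 5.2 and Markov's inequality, each block estimate is within $C'\delta_n$ of $\beta\beta^\top$ with probability at least $3/4$, where $C'$ may depend on $p$. By Hoeffding's inequality, more than half of the estimates have this property except with probability $n^{-3}$.

On that event the selected ball has radius at most $2C'\delta_n$ and contains one of these estimates. Its center is therefore within $3C'\delta_n$ of $\beta\beta^\top$. The Borel–Cantelli lemma completes the proof. ∎
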